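\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Vocabulary bottleneck of next-token prediction in diagonal linear attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the linear attention model of An and Huang, $P=\alpha D$ output vectors determine $D$ Gaussian weights once $\alpha N\ge1$, where $N$ is the context length. We show how much of this survives when each output is decoded into one of $V$ words with known Gaussian embeddings. For all $D,N\ge20$ and every decoding temperature, every learner has squared error at least a constant times $1/[1+\alpha(1+\alpha)\ln V]$. This order is attained for greedy decoding at fixed $\alpha$ and $V$ when $1\ll N\ll D$. When $D,N,V\to\infty$ with $\alpha\ln V$ fixed and $\ln V\ll D$, we find the Bayes error $\eps$ exactly. For greedy decoding it solves $\alpha\simeq(1-\eps)[1/N+1/(2\eps\ln V)]$, and a ridge regression attains it. For $\ln V\ll N\ll D$ we also construct a low-rank vocabulary whose error decays exponentially in $\alpha\ln V$, with the optimal exponent.
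\end{abstract}

\maketitle

\textit{Introduction.}---
A language model computes a vector and then emits a word. An and Huang~\cite{AH} recently solved a teacher-student model of linear self-attention with $D$ diagonal weights, in which the student sees the vector. A context of length $N$ then supplies $N$ linear constraints, and $P=\alpha D$ noiseless examples determine the teacher once $\alpha N\ge1$. Label noise enters their state equation as a free parameter. We ask how far this exchange of data for context can be pushed when the student sees only the word.

Discrete labels are well understood when the number $V$ of classes is fixed. The known results cover the perceptron~\cite{OH,HM}, generalized linear models~\cite{Barbier}, multi-class perceptrons~\cite{Cornacchia}, and hardmax attention over finitely many positions~\cite{AIM}. For choice models with one parameter per item, Ref.~\cite{VY} bounds the gain from larger choice sets. For growing $V$, the factor $2\ln V$ sets the storage capacity of linear associative memories~\cite{GGM,BKNLL}, a problem without a teacher. The ideas closest to ours come from data compression. The index of a Gaussian maximum acts like a measurement of strength $2\ln V$~\cite{HS}, and the error of a random code looks Gaussian to Lipschitz estimators~\cite{KR}. Those results describe particular estimators. A Bayesian student also knows which $V-1$ words lost, and the same vocabulary is reused in every example.

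We bound everything that this extra knowledge can give. For a Gaussian vocabulary we prove an error bound that does not depend on $N$ (Theorem~\ref{th:lower}). For large $D$, $N$ and $V$ at fixed $\alpha\ln V$, we show that the word is equivalent to the noisy teacher of Ref.~\cite{AH}, with the noise fixed by the vocabulary (Theorem~\ref{th:exact}). For greedy decoding and $1\ll N\ll D$, the lower bound has the right order at every fixed $\alpha$ and $V$ (Theorem~\ref{th:tight}). Finally, for $\ln V\ll N\ll D$, a designed vocabulary does exponentially better (Theorem~\ref{th:design}). The main arguments are given in the text, and the Supplemental Material (SM) below completes all proofs.

\textit{Model.}---
The network is that of Ref.~\cite{AH}. The contexts $X^\mu\in\mathbb R^{D\times N}$, $\mu=1,\dots,P$, have iid $\mathcal N(0,1/D)$ entries and last column $x^\mu_N$. The teacher $w^*\sim\mathcal N(0,I_D)$ computes
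\begin{equation}
y^\mu=A_\mu w^*,\qquad
A_\mu=\frac{X^\mu(X^\mu)^\top}{N\sqrt{a_0}}\diag(x_N^\mu),
\end{equation}
where the constant $a_0$ makes $\E\|y^\mu\|^2=1$. Throughout, $D,N\ge20$ and $V\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We add a decoder. The vocabulary $E=(e_1,\dots,e_V)$ consists of iid $\mathcal N(0,I_D)$ vectors, independent of $X$ and $w^*$ and common to all examples. With $\hat y=y/\|y\|$, the words $v^\mu$ are drawn independently from
\begin{equation}
p_\gamma(v|y^\mu)=\frac{\exp(\gamma\,e_v\cdot\hat y^\mu)}{\sum_u\exp(\gamma\,e_u\cdot\hat y^\mu)},\qquad 0<\gamma\le\infty .
\end{equation}
Greedy decoding is $\gamma=\infty$, where the normalization of $y$ plays no role. The student knows $\gamma$ and the data $\mathcal D=(X,E,\mathbf v)$, where $\mathbf v=(v^1,\dots,v^P)$. No estimator has a smaller mean squared error than the Bayes error
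\begin{equation}
\eps=\frac1D\,\E\big\|w^*-\E[w^*|\mathcal D]\big\|^2 .
\end{equation}
This is the order parameter $Q_1$ of Ref.~\cite{AH}. The Bayes test error for $y$ on a fresh context lies between $(1-2/N)\eps$ and $\eps+2/N$ (SM, Sec.~S1).

Given $y$, the logits $a_v=e_v\cdot\hat y$ are iid standard normal, so the decoder is a random energy model~\cite{REM}. Its free entropy, mean selected logit and entropy are
\begin{equation}
\begin{gathered}
f(t)=\E\ln\sum_ve^{ta_v},\qquad m(t)=f'(t),\\
s(t)=f(t)-tm(t)\ge0 .
\end{gathered}
\end{equation}
As $t\to\infty$, $m$ increases to $m(\infty)=\E\max_va_v\le\sqrt{2\ln V}$, and $s$ decreases to $s(\infty)=0$.

\textit{Lower bound.}---
A word carries at most $\ln V$ nats, which only gives $\eps\ge V^{-2\alpha}$. To improve on this, we hand the student a blurred teacher and show that the words add little to it. Put
\begin{equation}
\eps_*=\frac1{1+\alpha(1+\alpha)\ln V},\qquad t_0=8(1+\alpha)\sqrt{\ln V},
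\end{equation}
and let $\tilde w=\sqrt{1-\eps_*}\,w^*+\sqrt{\eps_*}\,z$ with an independent $z\sim\mathcal N(0,I_D)$. For one example, let $\tilde y=A\tilde w$, and let $\tilde q$ be the cosine between $y$ and $\tilde y$. Lemmas~\ref{lem:net} and~\ref{lem:rem} of the SM give
\begin{equation}
\E(1-\tilde q)\le C\eps_*,\qquad s(t_0)\le\frac{20\sqrt{\ln V}}{t_0}.
\label{eq:two}
\end{equation}

We now encode the word with the blurred decoder at inverse temperature $t=\min(\gamma,t_0)$. The part of $e_v$ orthogonal to $y$ is independent of the choice of $v$. Using $m(\gamma)\ge m(t)$, we get
\begin{equation}
\begin{split}
\E\ln\frac{p_\gamma(v|y)}{p_t(v|\tilde y)}
&=f(t)-tm(\gamma)\,\E\tilde q-s(\gamma)\\
&\le s(t)-s(\gamma)+Ct_0\eps_*\sqrt{\ln V}\le\frac C\alpha .
\end{split}
\label{eq:code}
\end{equation}
In the last step, $s(t)-s(\gamma)$ vanishes if $t=\gamma$ and is at most $s(t_0)$ otherwise.

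A mutual information is at most the mean relative entropy to any reference law. The chain rule and Eq.~\eqref{eq:code} therefore give
\begin{equation}
\begin{split}
I(w^*;\mathcal D)&\le I(w^*;\tilde w)+I(w^*;\mathbf v\,|\,\tilde w,X,E)\\
&\le\frac D2\ln\frac1{\eps_*}+CD .
\end{split}
\end{equation}
The Gaussian rate-distortion bound $I(w^*;\mathcal D)\ge\frac D2\ln(1/\eps)$ then proves our first result.

\begin{theorem}\label{th:lower}
For the Gaussian vocabulary and all $D,N\ge20$, $P\ge1$, $V\ge2$ and $\gamma\in(0,\infty]$,
\begin{equation}
\eps\ \ge\ \frac{c}{1+\alpha(1+\alpha)\ln V}.
\end{equation}
\end{theorem}

Thus there is no perfect recovery at any finite $\alpha$ and $V$, however long the context is. The network entered only through the first inequality in Eq.~\eqref{eq:two}. The bound therefore extends to any architecture with Gaussian weights that obeys that inequality.

\textit{State equation.}---
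From now on $m=m(\gamma)$, and
\begin{equation}
b=\alpha m^2,\qquad \eta=\ln V-s(\gamma)-m^2/2 .
\end{equation}
We compare the true law $\mathsf P$ of $(w^*,\mathcal D)$ with a planted law $\mathsf Q$, a device familiar from spin glasses~\cite{ZK}. Under $\mathsf Q$, the pair $(w^*,X)$ is unchanged and the words are iid uniform. The vocabulary is generated last:
\begin{equation}
e_v=mB_vw^*+\xi_v,\qquad B_v=\sum_{\mu:\,v^\mu=v}A_\mu ,
\end{equation}
with iid $\xi_v\sim\mathcal N(0,I_D)$. The posterior of $\mathsf Q$ is $\mathcal N(\hat w,H^{-1})$, where
\begin{equation}
H=I+m^2\sum_vB_v^\top B_v,\quad \hat w=mH^{-1}\sum_vB_v^\top e_v .
\label{eq:ridge}
\end{equation}
The log-likelihood ratio of the two laws is explicit:
\begin{equation}
\begin{split}
\ln\frac{d\mathsf P}{d\mathsf Q}={}&\sum_\mu\big[\ln V+\ln p_\gamma(v^\mu|y^\mu)-m\,e_{v^\mu}\cdot y^\mu\big]\\
&+\frac{m^2}2\sum_{\mu,\nu}\mathbf 1_{v^\mu=v^\nu}\;y^\mu\cdot y^\nu .
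\end{split}
\end{equation}
Averaging under $\mathsf P$, we obtain
\begin{equation}
\begin{split}
\KL(\mathsf P\|\mathsf Q)={}&P\eta+Pm^2(1-\E\|y\|)\\
&+\frac{m^2}2P(P-1)\,\E\big[\mathbf 1_{v^1=v^2}\,y^1\cdot y^2\big].
\end{split}
\label{eq:KL}
\end{equation}

In both phases of the random energy model, $\eta=o(\ln V)$. This makes the relative entropy $o(D)$ when $P\ln V$ is of order $D$ and $N,V\to\infty$. Talagrand's transportation inequality~\cite{Tal} then forces the two posteriors to have the same error. Section~S3 of the SM carries this out and removes the cross terms in $H$. The outcome is a comparison with
\begin{equation}
\chi_D=\frac1D\,\E\tr\Big(I+m^2\sum_\mu A_\mu^\top A_\mu\Big)^{-1},
\end{equation}
which is exactly the Bayes error of the noisy teacher of Ref.~\cite{AH} at noise variance $\Delta=a_0/m^2$.

\begin{theorem}\label{th:exact}
(a) Under the assumptions of Theorem~\ref{th:lower},
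\begin{equation}
\big(\sqrt\eps-\sqrt{\chi_D}\big)^2\le C\Big[\alpha\eta+b\alpha+\frac bN+\frac{b^2}V+\frac{b^2}{\sqrt D}\Big].
\label{eq:equiv}
\end{equation}
The same holds with $\eps$ replaced by $\E\|\hat w-w^*\|^2/D$.

(b) Let $D,N,V\to\infty$ with $\ln V=o(D)$. Suppose that $\alpha\ln V\to\ell\in(0,\infty)$, $\alpha N\to r\in(0,\infty]$ and $\gamma/\sqrt{2\ln V}\to\gamma_0\in(0,\infty]$. Then both errors converge to the positive root $\chi$ of
\begin{equation}
\frac1\chi=1+\frac{b_0}{1+b_0\chi/r},\qquad b_0=2\ell\min(1,\gamma_0^2).
\label{eq:state}
\end{equation}
\end{theorem}

No relation between $N$ and $D$ is assumed, so extensive contexts are included. The estimator $\hat w$ never looks at a word that did not occur, and yet it is asymptotically Bayes optimal.

\textit{Test-error scaling law.}---
For greedy decoding, Eq.~\eqref{eq:state} can be solved for the number of examples needed to reach error $\eps$:
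\begin{equation}
P\simeq D\,(1-\eps)\Big[\frac1N+\frac1{2\eps\ln V}\Big].
\label{eq:additive}
\end{equation}
The first term is the noiseless law of Ref.~\cite{AH}. The second is the cost of emitting a word. Lengthening the context beyond $N=2\eps\ln V$ saves at most a factor of two in data.

For $r<\infty$, the noise parameter of Ref.~\cite{AH} takes the value $\hat\Delta=N/(2\ln V)$. At their recovery point $\alpha N=1$, the error is $(\sqrt{\hat\Delta^2+4\hat\Delta}-\hat\Delta)/2$. This tends to the trivial value $1$ as $\hat\Delta$ grows.

The freezing transition of the decoder also shows in the learning curve. Cooling the teacher helps the student until $\gamma=\sqrt{2\ln V}$. Beyond that point, sampled words give the same limiting error as greedy ones.

Equation~\eqref{eq:state} describes loads $\alpha$ of order $1/\ln V$. For larger loads, we bound the prior mass of the weights that reproduce all the words (SM, Sec.~S4). This also controls $p_{\rm err}$, the smallest achievable probability of mispredicting the teacher's word on a fresh context.

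\begin{theorem}\label{th:tight}
Take the Gaussian vocabulary and greedy decoding. Fix $V$ and $\alpha>0$, and let $D,N\to\infty$ with $N/D\to0$. Then, for all large $D$,
\begin{equation}
c\,\eps_*\le\eps\le C\eps_*,\qquad \frac c{1+\alpha}\le p_{\rm err}\le\frac C{1+\alpha}.
\end{equation}
The constants depend on neither $V$ nor $\alpha$.
\end{theorem}

As a bound valid for all $N$ and $\gamma$, Theorem~\ref{th:lower} can therefore be improved only in its constant. The error crosses over from order $1/(\alpha\ln V)$ to order $1/(\alpha^2\ln V)$ near $\alpha=1$. In this regime a small word error needs of order $D$ examples, while $D/N$ output vectors would determine the teacher.

\textit{Low-rank vocabulary.}---
A Gaussian vocabulary spreads its $\ln V$ nats over all directions of $y$. A better design spends them on $k$ directions, with $Pk$ slightly above $D$. We take $k=\lfloor\ln V/(\ell-1)\rfloor$ and let the words form a net on the unit sphere of the first $k$ coordinates. Each word then gives $k$ accurate measurements, and least squares recovers the teacher (SM, Sec.~S5).

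\begin{theorem}\label{th:design}
Every vocabulary chosen independently of $(w^*,X)$ has $\eps\ge e^{-2\alpha\ln V}$. Conversely, let $D,N,V\to\infty$ with $\ln V=o(N)$, $N=o(D)$ and $\alpha\ln V\to\ell\in(1,\infty)$. There is a deterministic vocabulary of $V$ unit vectors in a $k$-dimensional subspace for which greedy decoding gives
\begin{equation}
\limsup\eps\le\frac{16\,\ell^2}{(e^{\ell-1}-1)^2}.
\end{equation}
\end{theorem}

In this regime the best vocabulary has error between $e^{-2\ell}$ and $O(\ell^2e^{-2\ell})$. The Gaussian vocabulary has error exactly $1/(1+2\ell)$.

\textit{Concluding remarks.}---
The state equation of Ref.~\cite{AH} remains exact for word labels in the limit of Theorem~\ref{th:exact}, but a Gaussian vocabulary puts a floor under its noise. The exchange of data for context then stops at $N$ of order $\ln V$. The resulting power law comes from the geometry of the vocabulary, since a low-rank one of the same size gives exponential decay.

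Our error estimate vanishes only logarithmically in $V$, so Eq.~\eqref{eq:additive} may have sizable corrections at practical vocabulary sizes. We have not determined the constants in the crossover at $\alpha\approx1$, nor proved Theorem~\ref{th:tight} for extensive contexts. Contexts built from the output vocabulary itself also remain to be treated.

\section{AI use statement}
The derivations and the text were produced by an AI model, Claude. No numerical experiments were performed.

\onecolumngrid
\section{Supplemental Material}

We use the following published facts.
\begin{itemize}
\item \emph{Hypercontractivity}~\cite{Janson}. For a polynomial of bounded degree in Gaussian variables, each $L^p$ norm is at most a constant times the $L^1$ norm. If $a,a'$ are standard Gaussian vectors with correlation $q\in[0,1]$, then $\Pr[a\in S,\,a'\in S]\le\Pr[a\in S]^{2/(1+q)}$.
\item \emph{Transportation}~\cite{Tal}. If $G$ is Gaussian with covariance at most $I$, then $W_2^2(\nu,G)\le2\KL(\nu\|G)$ for every law $\nu$.
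\item \emph{Mirsky's inequality}~\cite{Bhatia}. The Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance.
\item \emph{Gaussian singular values}~\cite{DS}. For $n\le D$, the singular values of a standard Gaussian $n\times D$ matrix lie in $\sqrt D\pm(\sqrt n+x)$ with probability at least $1-2e^{-x^2/2}$.
\item \emph{Marchenko--Pastur law}~\cite{BZ}. Take $D$ iid isotropic vectors $\zeta$ of dimension proportional to $D$. Their sample covariance obeys this law if $\operatorname{Var}(\zeta^\top M\zeta)=o(D^2)$ for all deterministic $M$ of bounded norm.
\item \emph{Random energy model}~\cite{REM}. As $V\to\infty$, $f(x\sqrt{2\ln V})/\ln V$ tends to $1+x^2$ for $0\le x\le1$, and to $2x$ for $x\ge1$.
\end{itemize}

\subsection{S1. Estimates for the network}

Let $n=N-1$ and $g=\sqrt D\,x_N$. Let $\Gamma$ be the standard Gaussian $n\times D$ matrix with rows $g_a=\sqrt D\,x_a$, $a\le n$. Then
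\[
\kappa A=(\Gamma^\top\Gamma+gg^\top)\diag(g),\qquad \kappa^2=D(N+2)(D+N+3).
\]
Indeed, $\kappa^2\E A^\top A$ has diagonal entries $n(n+D+1)+6n+3D+12=(N+2)(D+N+3)$, which gives $\E\|A\|_F^2=1$. Its off-diagonal entries are $2n+D+4$. Hence $D\,\E A^\top A=(1-\omega)I+\omega\mathbf 1\mathbf 1^\top$ with $0\le\omega\le2/N$. The error of the posterior mean has covariance at most $I$, and the bounds on the test error stated in the text follow.

\begin{lemma}\label{lem:net}
(a) The law of $A$ is invariant under a sign change of any row. Moreover, $\E AA^\top=I/D$, and $\E(\tr A^\top M)^2\le\|M\|_F^2/D$ for every fixed $M$.

(b) $\E\|y\|^{-8}\le C$ and $\frac12\E(\|y\|-1)^2=1-\E\|y\|\le C(1/N+1/D)$.

(c) $\E(1-\tilde q)\le C\eps_*$.

(d) Let $y^1=A_1w$ and $y^2=A_2w'$, where $w,w'$ are arbitrarily coupled standard Gaussian vectors, independent of the contexts. Their cosine $q$ obeys $\E q^2\le C/D$ and $\E[\|y^1\|\|y^2\|q^2]\le C/D$.
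\end{lemma}

\begin{proof}
(a) Flipping coordinate $i$ of every token flips row $i$ of $A$ and changes nothing else. So different rows are uncorrelated. Each row has mean squared norm $1/D$, and both claims follow.

(b) Condition on $g$ and $w^*$, and put $u=\diag(g)w^*$. Then $\kappa y=\sum_ag_a(g_a\cdot u)+g(g\cdot u)$. Let $R_1=\sum_a(g_a\cdot u)^2/\|u\|^2$, a chi-squared variable with $n$ degrees of freedom. The component of $\kappa y$ along $u$ is at least $\|u\|R_1$. The component orthogonal to $u$ and $g$ has squared norm $\|u\|^2R_1R_2$, where $R_2$ is an independent chi-squared variable with $D-2$ degrees of freedom. Therefore
\[
\|y\|^2\ge\Big(1-\frac9N\Big)U_1U_2U_3,\qquad
U_1=\frac{\|u\|^2}D,\quad U_2=\frac{R_1}n,\quad U_3=\frac{R_1+R_2}{n+D-2},
\]
and $U_1$ is independent of $(U_2,U_3)$.

Each $U_j$ is an average of iid variables of mean one. By convexity, its negative moments decrease with the number of terms. Since $n\ge19$, we have $\E U_2^{-8},\E U_3^{-8}\le C$. Since $\Pr[u_i^2\le x]\le2x^{1/4}$, a sum of $20$ such terms is below $x$ with probability at most $Cx^5$, so $\E U_1^{-4}\le C$. This proves the first claim.

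Next, $\ln U\ge(U-1)-(U-1)^2/U$. Cauchy--Schwarz then gives $\E\ln U_j\ge-C(1/N+1/D)$. The second claim follows from $\E\|y\|\ge1+\E\ln\|y\|$.

(c) We have $1-\tilde q\le2\|y-\tilde y\|^2/\|y\|^2$. The vector $y-\tilde y$ has the law of $\sigma y$, with $\sigma^2=2(1-\sqrt{1-\eps_*})\le2\eps_*$. Apply Cauchy--Schwarz, part (b), and the hypercontractive bound $\E\|y\|^4\le C$.

(d) Expand $(y^1\cdot y^2)^2$ in coordinates. By (a), the off-diagonal terms average to zero. Cauchy--Schwarz bounds the two expectations by $\sum_i\E[y_i^4\|y\|^{-j}]$ with $j=4$ and $j=2$. Since $\E y_i^2=1/D$, hypercontractivity gives $\E y_i^8\le C/D^4$. Part (b) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:mp}
Let $Z_\mu=(kD)^{-1/2}G_\mu\diag(g^\mu)$, where the $G_\mu\in\mathbb R^{k\times D}$ and $g^\mu\in\mathbb R^D$ are independent and standard Gaussian. Suppose that $D,P\to\infty$ and $\alpha k\to r\in(0,\infty)$. Then the spectral law of $\alpha^{-1}\sum_\mu Z_\mu^\top Z_\mu$ converges in probability to the Marchenko--Pastur law with mean $1$ and ratio $1/r$.
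\end{lemma}

\begin{proof}
Stack the matrices $G_\mu\diag(g^\mu)$. The $D$ columns $\zeta\in\mathbb R^{Pk}$ are iid and isotropic. Given its $P$ factors $g_i^\mu$, column $i$ is Gaussian. For $\|M\|\le1$, the mean conditional variance of $\zeta^\top M\zeta$ is at most $6Pk$. The conditional mean is $\sum_\mu(g_i^\mu)^2\tr M_{\mu\mu}$, where $M_{\mu\mu}$ are the diagonal blocks. Its variance is at most $2Pk^2=O(D^2/P)$. Both terms are $o(D^2)$, so Ref.~\cite{BZ} applies.
\end{proof}

\subsection{S2. Estimates for the decoder}

\begin{lemma}\label{lem:rem}
(a) If $t\ge8\sqrt{\ln V}$, then $s(t)\le20\sqrt{\ln V}/t$.

(b) If $V\to\infty$ and $\gamma/\sqrt{2\ln V}\to\gamma_0\in(0,\infty]$, then $m^2/(2\ln V)\to\min(1,\gamma_0^2)$ and $\eta/\ln V\to0$.
\end{lemma}

\begin{proof}
(a) Let $h(t)=f(t)-tm(\infty)\ge0$. Let $M$ be the maximum of $a_2,\dots,a_V$, and let $\varphi$ be the normal density. Separating the largest term of the partition function and using $\ln(1+x)\le x$, we get
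\[
h(t)\le V\,\E\int_0^\infty\varphi(M-x)\,e^{-tx}\,dx .
\]
If $M\le t/2$, the integral is at most $2\varphi(M)/t$. Here $V\E\varphi(M)=V\E[a_1\mathbf 1_{a_1>M}]=m(\infty)$. Otherwise the integral is at most $1/t$. For $t\ge4\sqrt{\ln V}$, this second case has probability at most $Ve^{-t^2/8}\le1/V$. For such $t$,
\[
h(t)\le\frac{2\sqrt{2\ln V}+1}t\le\frac{5\sqrt{\ln V}}t .
\]
Finally, convexity gives $s(t)=h(t)-th'(t)\le2h(t/2)$.

(b) The function $f$ is convex, and its scaled limit is continuously differentiable. The derivatives therefore converge locally uniformly. For finite $\gamma_0$, this gives $m/\sqrt{2\ln V}\to\min(1,\gamma_0)$ and $s(\gamma)/\ln V\to1-\min(1,\gamma_0^2)$. The case $\gamma_0=\infty$ follows from the monotonicity of $m$ and $s$.
\end{proof}

Let $K(q)$ be the probability, averaged over the vocabulary, that two outputs with cosine $q$ produce the same word.

\begin{lemma}\label{lem:K}
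(a) $K(q)=\sum_{j\ge0}K_jq^j$, with $K_j\ge0$, $\sum_jK_j\le1$ and $K_0=1/V$.

(b) For greedy decoding and $0\le\vartheta\le\pi$, we have $K(\cos\vartheta)\le\exp[-c(\vartheta\sqrt{\ln V}+\vartheta^2\ln V)]$.
\end{lemma}

\begin{proof}
The two logit vectors $a,a'$ are standard Gaussian with correlation $q$.

(a) The probability of each word is a function of $a$ with mean $1/V$. Expand these functions in Hermite polynomials. Then $K_j$ is the total squared weight at degree $j$, and $K(1)\le1$.

(b) Let $S$ be the set where the first logit is the largest. For $q=\cos\vartheta\ge0$, hypercontractivity gives $K\le V^{1-2/(1+q)}=V^{-\tan^2(\vartheta/2)}$. For $q<0$, the indicator of $S$ increases in $(a_1,-a_2,\dots,-a_V)$, while $\Pr[a'\in S|a]$ decreases. The Harris inequality then gives $K\le1/V$. In both cases $K\le\exp(-\vartheta^2\ln V/10)$. This suffices when $\vartheta\sqrt{\ln V}\ge1/2$.

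For smaller $\vartheta>0$ we use the rotation argument of Kindler and O'Donnell~\cite{KO}. Choose an integer $j$ with $1/2\le j\vartheta\sqrt{\ln V}\le1$, and rotate the output in $j$ steps of angle $\vartheta$. A union bound gives
\[
j\,[1-K(\cos\vartheta)]\ge1-K(\cos j\vartheta)\ge1-e^{-1/40}.
\]
Hence $1-K(\cos\vartheta)\ge c\vartheta\sqrt{\ln V}$, as required.
\end{proof}

\subsection{S3. Proof of Theorem~\ref{th:exact}}

All expectations are taken under $\mathsf P$.

\emph{Relative entropy.} The last expectation in Eq.~\eqref{eq:KL} equals $\E[\|y^1\|\|y^2\|\,qK(q)]$. The symmetry $y^2\to-y^2$ removes the even part of $K$. By Lemmas~\ref{lem:K}(a) and~\ref{lem:net}(d), the rest is at most $\E[\|y^1\|\|y^2\|q^2]\le C/D$. With Lemma~\ref{lem:net}(b) and $1/D\le\alpha$, we get
\begin{equation}
\frac1D\KL(\mathsf P\|\mathsf Q)\le\alpha\eta+Cb\Big(\alpha+\frac1N\Big).
\tag{S1}
\end{equation}

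\emph{Comparison of posteriors.} By the chain rule, the mean relative entropy between the two posteriors is at most $\KL(\mathsf P\|\mathsf Q)$. Since $H^{-1}\preceq I$, the transportation inequality applies for each $\mathcal D$. It yields a vector $w^\circ$ with conditional law $\mathcal N(\hat w,H^{-1})$ given $\mathcal D$, such that $\E\|w^*-w^\circ\|^2\le2\KL(\mathsf P\|\mathsf Q)$.

Subtracting the conditional mean is a contraction in $L^2$. By the triangle inequality, $\sqrt\eps$ and $(\E\|\hat w-w^*\|^2/D)^{1/2}$ are both within $[2\KL(\mathsf P\|\mathsf Q)/D]^{1/2}$ of $(\E\tr H^{-1}/D)^{1/2}$.

\emph{Repeated words.} For a matrix $M$ with $D$ columns, put $\Phi(M)=[D^{-1}\tr(I+m^2M^\top M)^{-1}]^{1/2}$. The functions $(1+x^2)^{-1/2}$ and $(1+x)^{-1/2}$ are $1$-Lipschitz on $x\ge0$. Mirsky's inequality thus gives
\begin{equation}
|\Phi(M)-\Phi(M')|\le\frac m{\sqrt D}\|M-M'\|_F,\qquad
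|\Phi(M)-\Phi(M')|\le\frac{m^2}{\sqrt D}\|M^\top M-M'^\top M'\|_F ,
\tag{S2}
\end{equation}
the first for matrices of equal shape.

Let $F_\mu\in\mathbb R^{VD\times D}$ have $A_\mu$ as its block number $v^\mu$ and zeros elsewhere. Write $[F_\mu]$ for the vertical stack over $\mu$. Then
\[
\frac1D\tr H^{-1}=\Phi\Big(\sum_\mu F_\mu\Big)^2,\qquad \chi_D=\E\,\Phi([F_\mu])^2 .
\]
Given $(w^*,E)$, the $F_\mu$ are iid. Let $\bar F$ be their conditional mean, with blocks $\bar F_v$, and let $\pi_v$ be the conditional probability of word $v$. By Lemma~\ref{lem:net}(a),
\[
\|\bar F_v\|_F^2=\E\big[\mathbf 1_{v^1=v}\tr(A_1^\top\bar F_v)\,\big|\,w^*,E\big]\le\sqrt{\pi_v/D}\;\|\bar F_v\|_F .
\]
Hence $\|\bar F\|_F^2\le1/D$. Replacing each $F_\mu$ by $F'_\mu=F_\mu-\bar F$ therefore changes $\Phi$ by at most $mP/D=\sqrt{b\alpha}$, both for the sum and for the stack.

The Gram matrices of $\sum_\mu F'_\mu$ and $[F'_\mu]$ differ by $\sum_{\mu\ne\nu}F_\mu'^\top F'_\nu$. Terms with different unordered pairs $\{\mu,\nu\}$ are orthogonal in $L^2$, and centering does not increase the $L^2$ norm. Thus
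\[
\E\Big\|\sum_{\mu\ne\nu}F_\mu'^\top F'_\nu\Big\|_F^2\le2P^2\,\E\|F_1^\top F_2\|_F^2
=2P^2\,\E\big[K(q)\|A_1^\top A_2\|_F^2\big]\le\frac{2P^2}D\Big(\frac1V+\frac C{\sqrt D}\Big).
\]
The last step uses $K(q)\le1/V+|q|$, the identity $\E\|A_1^\top A_2\|_F^2=1/D$, hypercontractivity and Lemma~\ref{lem:net}(d). By Eq.~(S2), these terms change $\Phi$ by at most $Cb^2(1/V+1/\sqrt D)$ in mean square. Together with Eq.~(S1), this proves part (a).

\emph{The limit.} In part (b) we have $\alpha\to0$ and $P\to\infty$. Lemma~\ref{lem:rem}(b) gives $b\to b_0$ and $\alpha\eta\to0$. The right side of Eq.~\eqref{eq:equiv} vanishes, and it remains to find the limit of $\chi_D=\E\Phi([A_\mu])^2$.

Put $A'=\kappa^{-1}\Gamma^\top\Gamma\diag(g)$. Then $\E\|A-A'\|_F^2=D(3D+12)/\kappa^2\le3/N$. By Eq.~(S2), we may replace $A$ by $A'$.

Suppose first that $r=\infty$. We have $\E A'^\top A'=c_1I/D$ with $c_1=Dn(n+D+1)/\kappa^2\to1$. The singular value bound gives
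\[
\E\|A'^\top A'\|_F^2\le3\kappa^{-4}\,\E\tr(\Gamma^\top\Gamma)^4\le C\kappa^{-4}\min(N,D)(N+D)^4\le\frac C{\min(N,D)} .
\]
Therefore $D^{-1}\E\|m^2\sum_\mu A_\mu'^\top A'_\mu-c_1bI\|_F^2\le Cb^2/\min(\alpha N,P)\to0$. Hence $\chi_D\to1/(1+b_0)$.

Suppose now that $r<\infty$. Then $N/D=\alpha N/P\to0$ and $\kappa^2/(nD^2)\to1$. The matrix $M=\kappa^{-1}(\Gamma\Gamma^\top)^{1/2}\Gamma\diag(g)$ has the same Gram matrix as $A'$. Let $Z=(nD)^{-1/2}\Gamma\diag(g)$, and let $\sigma_j$ be the singular values of $\Gamma$. Since $\max_j|\sigma_j/\sqrt D-1|\to0$ in $L^4$,
\[
\E\|M-Z\|_F^2=\E\sum_{j\le n}\frac{\sigma_j^2}{nD}\Big(\frac{\sigma_j\sqrt{nD}}\kappa-1\Big)^2\to0 .
\]
By Eq.~(S2) and Lemma~\ref{lem:mp} with $k=n$, $\chi_D$ tends to the average of $(1+b_0x)^{-1}$ under the Marchenko--Pastur law. The quadratic equation for the Stieltjes transform of that law is Eq.~\eqref{eq:state}. \qed

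\subsection{S4. Proof of Theorem~\ref{th:tight}}

Let $w'$ be a posterior sample, and let $\vartheta$ be its angle with $w^*$. We first show that, for an absolute constant $x_0\ge5$,
\begin{equation}
\Pr[\vartheta>\vartheta_0]\to0,\qquad \vartheta_0=x_0\sqrt{\eps_*}.
\tag{S3}
\end{equation}
This is trivial if $\eps_*>1/2$, so assume $\eps_*\le1/2$ in proving it. We compare an annealed volume with the typical one, in the spirit of Ref.~\cite{HO}.

\emph{Agreement on one context.} Call $(w,E)$ regular if, for all words $v,v'$,
\[
\Big|\frac{e_v\cdot e_{v'}}D-\delta_{vv'}\Big|\le D^{-1/4},\quad
\Big|\frac{\|w\|^2}D-1\Big|\le D^{-1/4},\quad
\sum_iw_i^4\le4D,\quad \sum_iw_i^2e_{vi}^2\le2D,\quad
\Big|\sum_iw_i\Big|\le N^{1/4}\sqrt D .
\]
The pairs $(w^*,E)$ and $(w',E)$ have the same law, and both are regular with probability tending to one.

Fix regular pairs $(w,E)$ and $(w',E)$ at angle $\vartheta$. We claim that they produce the same word on an independent context with probability $K(\cos\vartheta)+o(1)$, uniformly. With $u=\diag(g)w$, the scores of $w$ are proportional to
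\[
\frac1{\sqrt n}\sum_{a\le n}\frac{(e_v\cdot g_a)(u\cdot g_a)}D+\frac{(e_v\cdot g)\sum_iw_ig_i^2}{D\sqrt n}.
\]
The same formula holds for $w'$, with $u'=\diag(g)w'$. By regularity, the last term is $O(N^{-1/4})$ in probability. By Chebyshev's inequality, $\|u\|^2/D$ and $\|u'\|^2/D$ tend to $1$ in probability. Likewise $u\cdot u'/D-\cos\vartheta$, $e_v\cdot u/D$ and $e_v\cdot u'/D$ tend to $0$.

Given $g$, the first terms for $w$ and $w'$ form a normalized sum of iid vectors in $\mathbb R^{2V}$ with bounded fourth moments. Its mean has entries $\sqrt n\,e_v\cdot u/D$ and $\sqrt n\,e_v\cdot u'/D$, which are $O(\sqrt{N/D})$ in probability. Along any subsequence on which $\vartheta$ converges, Lyapunov's central limit theorem gives two standard Gaussian vectors with correlation $\cos\vartheta$. Ties have probability zero in the limit, and $K$ is continuous. This proves the claim, including its uniformity.

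\emph{Mass of the consistent weights.} Let $\mathcal Z=\Pr[\mathbf v|X,E]$ be the prior mass of the weights that reproduce all $P$ words. Let $\varphi(\tilde w)$ and $\varphi(\tilde w|w^*)$ be the marginal and conditional densities of the blurred teacher. Put $L_\mu=-\ln p_{t_0}(v^\mu|\tilde y^\mu)$. Summing over the possible word sequences gives
\[
\E\Big[\frac1{\mathcal Z}\,\frac{\varphi(\tilde w)}{\varphi(\tilde w|w^*)}\,e^{-\sum_\mu L_\mu}\Big]\le1 .
\]
By Markov's inequality, with probability tending to one,
\[
\ln\frac1{\mathcal Z}\le D+\frac D2\ln\frac1{\eps_*}+\frac{\|\tilde w\|^2-\|z\|^2}2+\sum_\mu L_\mu .
\]
The third term is $o(D)$ in probability, and Eq.~\eqref{eq:code} gives $\E L_\mu\le C/\alpha$.

The $L_\mu$ are exchangeable, and their fourth moments are bounded at fixed $V$ and $\alpha$. By Lemma~\ref{lem:net}(d), cosines between outputs of different examples vanish in probability. Lemma~\ref{lem:net}(b), applied to $y$, $\tilde y$ and a multiple of $y-\tilde y$, gives $\tilde q\to\sqrt{1-\eps_*}$. So $(L_1,L_2)$ converges in law to an independent pair, and its covariance vanishes. Chebyshev's inequality now shows that, with probability tending to one,
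\[
\mathcal Z\ge z_0\equiv\big(e^{-C}\sqrt{\eps_*}\big)^D .
\]

\emph{Annealed bound.} The posterior is the prior restricted to the consistent weights and divided by $\mathcal Z$. The angle between two independent prior samples has density at most $\sqrt D\,\vartheta^{D-2}$. Given two such samples and $E$, the $P$ contexts are independent. Hence
\[
\Pr[\vartheta>\vartheta_0]\le o(1)+\frac{\sqrt D}{z_0}\int_{\vartheta_0<\vartheta\le\pi}\vartheta^{D-2}\,[K(\cos\vartheta)+o(1)]^P\,d\vartheta .
\]
Write $\vartheta=x\sqrt{\eps_*}$ with $x\ge1$. Since $\alpha^2\eps_*\ln V\le1$,
\[
\alpha\big(\vartheta\sqrt{\ln V}+\vartheta^2\ln V\big)\ge x(\alpha^2+\alpha)\eps_*\ln V=x(1-\eps_*)\ge\frac x2 .
\]
By Lemma~\ref{lem:K}(b), the integral term is at most $\exp[D\sup_{x\ge x_0}(C+\ln x-cx)+o(D)]$. A large absolute $x_0$ makes the supremum negative, which proves Eq.~(S3).

\emph{The two errors.} Given the data, $w^*$ and $w'$ are iid. Thus
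\[
2\eps=\frac1D\E\|w^*-w'\|^2\le\E\vartheta^2+o(1)\le x_0^2\eps_*+o(1).
\]
With Theorem~\ref{th:lower}, this proves the bounds on $\eps$. It also shows that $\E[\vartheta^2\mathbf 1_{\vartheta\le\vartheta_0}]\ge c\eps_*$ for large $D$.

Let $p_2$ be the probability that $w^*$ and $w'$ disagree on a fresh context. For any probability vector $(p_v)$, we have $1-\max_vp_v\le1-\sum_vp_v^2\le2(1-\max_vp_v)$. So $p_2/2\le p_{\rm err}\le p_2$. The first step gives $p_2=\E[1-K(\cos\vartheta)]+o(1)$.

For $\vartheta\le\vartheta_0$, Lemma~\ref{lem:K}(b) gives
\[
1-K(\cos\vartheta)\ge c\min(1,\vartheta\sqrt{\ln V})\ge c\,\frac{\vartheta^2}{\vartheta_0^2}\min(1,\vartheta_0\sqrt{\ln V}).
\]
Since $\eps_*\ln V\ge1/[2(1+\alpha)^2]$, it follows that $p_2\ge c/(1+\alpha)$.

Conversely, a word that does not have the largest logit receives probability at most $1/2$ under $p_{t_0}$. The computation in Eq.~\eqref{eq:code} then gives, for $\vartheta\le\vartheta_0$,
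\[
[1-K(\cos\vartheta)]\ln2\le f(t_0)-t_0m(\infty)\cos\vartheta\le s(t_0)+t_0\sqrt{\ln V}\,\vartheta_0^2\le\frac C\alpha .
\]
Together with $p_2\le1$, this gives $p_2\le C/(1+\alpha)$. \qed

\subsection{S5. Proof of Theorem~\ref{th:design}}

The lower bound follows from $\frac D2\ln(1/\eps)\le I(w^*;\mathcal D)\le P\ln V$.

\emph{The vocabulary.} Put $\delta=2/(e^{\ell-1}-1)$. By a volume comparison, a maximal $\delta$-separated subset of the unit sphere of $\mathbb R^k$ has at most $(1+2/\delta)^k\le V$ points. Every point of the sphere is within $\delta$ of this subset. Add further distinct points of the sphere to reach $V$ words, and embed $\mathbb R^k$ as the first $k$ coordinates. Note that $k,P\to\infty$, $k=o(N)$ and $\alpha k\to r=\ell/(\ell-1)$.

\emph{The measurements.} Split $\Gamma=[\Gamma_1\ \Gamma_2]$, where $\Gamma_1$ has $k$ columns. Let $A^\flat$ and $g^\flat$ be the first $k$ rows of $A$ and $g$. Then
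\[
\kappa A^\flat=\big[\Gamma_1^\top\Gamma_1\ \ \Gamma_1^\top\Gamma_2\big]\diag(g)+g^\flat g^\top\diag(g).
\]
The last term has mean squared Frobenius norm at most $15kD$. The block $\Gamma_1^\top\Gamma_1$ contributes $kn(n+k+1)$. Both are $o(nkD)$.

Next, $\Gamma_1^\top\Gamma_2=(\Gamma_1^\top\Gamma_1)^{1/2}G'$, where $G'$ is standard Gaussian and independent of $\Gamma_1$. Also,
\[
\E\big\|(\Gamma_1^\top\Gamma_1)^{1/2}-\sqrt n\,I\big\|_F^2\le\frac1n\E\|\Gamma_1^\top\Gamma_1-nI\|_F^2=k(k+1)=o(nk).
\]
Prepend $k$ independent Gaussian columns to $G'$ to form $G$, and put $Z=(kD)^{-1/2}G\diag(g)$. We have shown that $\E\|\kappa(nkD)^{-1/2}A^\flat-Z\|_F^2\to0$. The student can compute $Z$, which is independent of $w^*$.

Since $\|Zw^*\|\to1$ in $L^2$, the unit vector along $A^\flat w^*$ differs from $Zw^*$ by $o(1)$ in $L^2$. The greedy word is the word nearest to this unit vector. Hence
\[
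\E\|e_{v^\mu}-Z_\mu w^*\|^2\le\delta^2+o(1).
\]

\emph{The estimator.} The Marchenko--Pastur law of Lemma~\ref{lem:mp} has lower edge $(1-\sqrt{1-1/\ell})^2>1/(4\ell^2)$. Let $\Pi$ project on the eigenvectors of $\sum_\mu Z_\mu^\top Z_\mu$ with eigenvalue at least $\alpha/(4\ell^2)$. Then $\E\|(I-\Pi)w^*\|^2=\E\tr(I-\Pi)=o(D)$.

Let $\check w$ minimize $\sum_\mu\|e_{v^\mu}-Z_\mu w\|^2$ over the range of $\Pi$. Then
\[
\eps\le\frac1D\E\|\check w-w^*\|^2\le o(1)+\frac{4\ell^2}{\alpha D}\sum_\mu\E\|e_{v^\mu}-Z_\mu w^*\|^2\le4\ell^2\delta^2+o(1),
\]
which is the stated bound. \qed

\begin{thebibliography}{99}
\bibitem{AH} M. An and H. Huang, Exact theory of next-token prediction, arXiv:2611.40496.
\bibitem{OH} M. Opper and D. Haussler, Phys. Rev. Lett. \textbf{66}, 2677 (1991).
\bibitem{HM} D. Hsu and A. Mazumdar, On the sample complexity of parameter estimation in logistic regression with normal design, COLT (2024).
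\bibitem{Barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, Proc. Natl. Acad. Sci. U.S.A. \textbf{116}, 5451 (2019).
\bibitem{Cornacchia} E. Cornacchia, F. Mignacco, R. Veiga, C. Gerbelot, B. Loureiro, and L. Zdeborov\'a, Mach. Learn.: Sci. Technol. \textbf{4}, 015019 (2023).
\bibitem{AIM} F. Boncoraglio, E. Troiani, V. Erba, and L. Zdeborov\'a, Bayes optimal learning of attention-indexed models, arXiv:2506.01582.
\bibitem{VY} M. Vojnovi\'c and S.-Y. Yun, Parameter estimation for Thurstone choice models, arXiv:1705.00136.
\bibitem{GGM} A. Giorlandino, S. Goldt, and A. Maillard, Factual recall in linear associative memories: sharp asymptotics and mechanistic insights, arXiv:2605.10795.
\bibitem{BKNLL} N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu, Sharp capacity thresholds in linear associative memory, arXiv:2605.05189.
\bibitem{HS} U. Hadar and O. Shayevitz, Distributed estimation of Gaussian correlations, IEEE Trans. Inf. Theory \textbf{65}, 5323 (2019).
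\bibitem{KR} A. Kipnis and G. Reeves, Gaussian approximation of quantization error for estimation from compressed data, IEEE Trans. Inf. Theory \textbf{67}, 5562 (2021).
\bibitem{REM} B. Derrida, Phys. Rev. B \textbf{24}, 2613 (1981); A. Bovier, \emph{Statistical Mechanics of Disordered Systems} (Cambridge University Press, 2006), Chap.~9.
\bibitem{ZK} L. Zdeborov\'a and F. Krzakala, Adv. Phys. \textbf{65}, 453 (2016).
\bibitem{Tal} M. Talagrand, Geom. Funct. Anal. \textbf{6}, 587 (1996).
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces} (Cambridge University Press, 1997), Chap.~5.
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis} (Springer, 1997).
\bibitem{DS} K. R. Davidson and S. J. Szarek, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1 (North-Holland, 2001), p.~317.
\bibitem{BZ} Z. Bai and W. Zhou, Stat. Sin. \textbf{18}, 425 (2008), Theorem~1.1.
\bibitem{KO} G. Kindler and R. O'Donnell, Gaussian noise sensitivity and Fourier tails, IEEE Conference on Computational Complexity (2012).
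\bibitem{HO} D. Haussler and M. Opper, Ann. Stat. \textbf{25}, 2451 (1997).
\end{thebibliography}

\end{document}
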